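# Optimal ReLU Approximations of Convex Functions Can Be Exponentially Unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liang showed that the best uniform approximation of a function with $f''>0$ by $n$ linear segments is the unique one whose segments have equal errors. They compute it by repeatedly balancing neighboring segments. We determine how far these results can be made quantitative. If $\max f''/\min f''\le\kappa$, then both the worst-case sensitivity of the equal-error condition and the worst-case number of rounds needed to locate the optimal knots are $\kappa^{n/2}$, up to polynomial factors. If $\log f''$ has a concave modulus of continuity $\omega$, the logarithm of both quantities is $(1+o(1))\,n^2\int_0^{1/(2n)}\omega+O(\log n)$. Polynomial bounds therefore hold exactly up to log-Lipschitz regularity. The approximation error converges faster than the knots, but for exponentially many rounds $t$ its excess can be guaranteed to decay only like $1/t$.

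## 1 Introduction

A ReLU network with one input computes a piecewise linear function, so its accuracy is limited by the best approximation with the same number of pieces. Liu and Liang [1] studied this best approximation for targets with $f''>0$. They proved that it is unique and is characterized by equal errors on all segments, and they built networks whose biases are its knots. To find the knots, they sweep from left to right and move each knot until the two adjacent errors agree.

These results are qualitative. The characterization concerns errors that are exactly equal. The convergence theorem says that each round reduces the difference between the largest and smallest errors, and it gives no rate. We ask two questions. If the errors are nearly equal, how near are the knots to the optimal ones? How many rounds are needed to get there?

Our contributions are as follows.

1. We bound the distance to the optimal knots in terms of the spread of the errors. We construct functions that attain the bound, including the constant in the exponent.
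2. We determine the worst-case number of rounds with the same precision (Table 1). The exponential lower bound holds from the uniform initialization of [1]. It persists if each move optimizes 99% of the segments at once.
3. We show that slow convergence is not confined to targets chosen for one $n$. In every class rougher than Lipschitz, a typical function attains a positive fraction of the worst-case exponent for infinitely many $n$.
4. We show that relative accuracy $\eta$ in the error is reached in $O(n^3/\eta)$ rounds. The factor $1/\eta$ is necessary down to exponentially small $\eta$.

Table 1. Worst-case number of rounds needed to locate all knots within a small fixed fraction of a segment

| Assumption on $\log f''$ | Rounds |
|---|---|
| bounded variation, for example $f\in C^3$ | $\Theta(n^2\log n)$ |
| modulus $O(t\log(1/t))$ | polynomial in $n$ |
| modulus $Lt^\nu$, $0<\nu<1$ | $\exp\left((1+o(1))\dfrac{L\,n^{1-\nu}}{2^{1+\nu}(1+\nu)}\right)$ |
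| oscillation at most $\log\kappa$ | between $c\kappa^{n/2}$ and $C\kappa^{n/2}n^2\log n$ |

Section 2 fixes notation. Section 3 treats the equal-error condition and Section 4 treats the algorithm. Section 5 lists what remains open.

### 1.1 Related work

The equal-error principle for segment approximation goes back to Lawson [2]. Phillips [3] and Cox [4] gave algorithms for convex functions. Pavlidis and Maika [5] move knots according to differences of adjacent errors, which is close to the method of [1]. Other methods search over the common error level and lay down segments one after another [4, 6]. Our bounds on rounds do not apply to those methods, but our bound on precision does.

Quantitative uniqueness is classically studied under the name of strong uniqueness [7], also for free knots [8]. For the related Lloyd iteration in quantization, convergence has been analyzed under regularity assumptions on the density [9]. We know of no earlier sharp bounds in terms of $n$ for the equal-error condition or for the balancing algorithm.

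We borrow four ideas. Bounding a product of derivatives by a total variation is Denjoy's distortion argument [10]. The pairing of intervals in Lemma 2 and the extremal profile in Theorem 2 come from the Korneichuk–Stechkin lemma [11]. The depth in (3.6) is the analogue of the energy barrier of a reversible Markov chain [12]. The potential in Theorem 5 adapts the counting of sign changes for one-dimensional parabolic equations [13].

## 2 Preliminaries

Throughout, $f\in C^2[0,1]$, $f''>0$ and $v=\log f''$. Let $\mathcal F(\kappa)$ be the class with $\max f''/\min f''\le\kappa$. Let $\omega\not\equiv0$ be continuous, concave and nondecreasing with $\omega(0)=0$. Let $\mathcal H(\omega)$ be the class with $|v(x)-v(y)|\le\omega(|x-y|)$. It is contained in $\mathcal F(\kappa)$ for $\kappa=e^{\omega(1)}$. Put
$$\bar\omega(t)=\int_0^1\omega(st)\,ds,\qquad \Gamma_n=\frac n2\,\bar\omega\Big(\frac1{2n}\Big)=n^2\int_0^{1/(2n)}\omega .$$
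The function $\bar\omega$ is concave and $\omega/2\le\bar\omega\le\omega$. Hence $n\omega(1/n)/8\le\Gamma_n\le n\omega(1/n)/2$.

Multiplying $f$ by a positive constant does not affect the knots, so we assume $1/\kappa\le f''\le\kappa$. When necessary, $f$ is extended to $\mathbb R$ with $f''$ constant on either side of $[0,1]$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa$.

Let $\Delta(a,b)$ be the error of the best line on $[a,b]$. It is half the largest distance between $f$ and its chord. That distance is attained at the point $\xi$ where the tangent is parallel to the chord [1, Lemma 1]. We measure errors in units of length, by $r(a,b)=4\sqrt{\Delta(a,b)}$. Comparison with parabolas gives
$$(b-a)\min_{[a,b]}\sqrt{f''}\le r(a,b)\le(b-a)\max_{[a,b]}\sqrt{f''}. \tag{2.1}$$
Moreover, $r$ increases strictly when the interval is enlarged [1, Lemma 2].

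A *partition* is a sequence $0=x_0<\dots<x_n=1$, where $n\ge2$. We write
$$r_i(x)=r(x_{i-1},x_i),\qquad g(x)=\max_i r_i(x)-\min_i r_i(x),\qquad \Delta(x)=\max_i\Delta(x_{i-1},x_i).$$
The uniform partition is $u$, the middle index is $k=\lfloor n/2\rfloor$, and $\|\cdot\|$ is the maximum norm.

By [1, Theorem 1], the knots of the optimal approximation form the unique partition $x^*$ with $g(x^*)=0$. Let $r^*$ and $\Delta^*$ be its common values. By (2.1), $r^*\asymp1/n$. If $r_i(x)<r_i(y)$ for all $i$, induction gives $x_n<y_n$, which is impossible for partitions. Therefore
$$\min_i r_i(x)\le r^*\le\max_i r_i(x). \tag{2.2}$$

## 3 Stability of the Equal-Error Condition

### 3.1 Upper bounds

**Theorem 1.** *For $f\in\mathcal F(\kappa)$ and every partition $x$,*
$$\|x-x^*\|\le Cn\,e^{D}g(x), \tag{3.1}$$
*where $D$ may be taken to be any of the following:*

*(a) $\frac n2\log\kappa$;*

*(b) half the total variation of $v$;*

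*(c) $(1+o(1))\Gamma_n+O(\log n)$, uniformly over $f\in\mathcal H(\omega)$.*

The proof uses two lemmas. The first identifies the factor by which a segment transmits a displacement from one endpoint to the other. Let $A(p,q)$ denote the mean of $f''$ on $[p,q]$.

**Lemma 1** (a single segment). *For $a<b$, the function $r$ is $C^1$, and $\alpha=-\partial_ar$ and $\beta=\partial_br$ satisfy*
$$c\le\alpha,\beta\le C,\qquad \frac\beta\alpha=\rho(a,b):=\frac{A(\xi,b)}{A(a,\xi)}. \tag{3.2}$$
*Furthermore,*
$$|\nabla\log\rho(a,b)|\le \frac{C\operatorname{osc}_{[a,b]}v}{b-a}. \tag{3.3}$$

*Proof.* Let $m=f'(\xi)$ be the slope of the chord. Then
$$\partial_bm=\frac{f'(b)-m}{b-a},\qquad \partial_am=\frac{m-f'(a)}{b-a}.$$
Thus $\xi$ is a $C^1$ function of $(a,b)$ with gradient at most $C$. We have
$$2\Delta=f(a)+m(\xi-a)-f(\xi)=f(b)+m(\xi-b)-f(\xi).$$
Both expressions are Taylor remainders at $\xi$, so $\xi-a\asymp b-\xi\asymp r\asymp b-a$. Differentiate the first with respect to $b$ and the second with respect to $a$. The terms containing derivatives of $\xi$ cancel, leaving
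$$2\partial_b\Delta=\frac{(\xi-a)(b-\xi)}{b-a}A(\xi,b),\qquad -2\partial_a\Delta=\frac{(\xi-a)(b-\xi)}{b-a}A(a,\xi).$$
This proves (3.2). Next,
$$\partial_q\log A(p,q)=\frac{f''(q)/A(p,q)-1}{q-p},$$
which has absolute value at most $C\operatorname{osc}_{[p,q]}v/(q-p)$. The same bound holds for $\partial_p$. The chain rule gives (3.3). □

Integrating along the linear interpolation between two intervals, we obtain
$$r(a',b')-r(a,b)=\bar\beta\,(b'-b)-\bar\alpha\,(a'-a). \tag{3.4}$$
Here $\bar\alpha,\bar\beta\asymp1$. The ratio $\bar\beta/\bar\alpha$ is a weighted mean of $\rho$, so it equals the value of $\rho$ on some intermediate interval.

For a partition $x$, put $\rho_i=\rho(x_{i-1},x_i)$ and
$$U_0=0,\qquad U_j=\sum_{i\le j}\log\rho_i. \tag{3.5}$$
Its *depth* is
$$D(x)=\max_{p\le j\le q}\big(\min(U_p,U_q)-U_j\big). \tag{3.6}$$

**Lemma 2.** *The depth of every partition is bounded by each of (a), (b) and (c).*

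*Proof.* For the maximizing indices,
$$2D(x)\le-\sum_{p<i\le j}\log\rho_i+\sum_{j<i\le q}\log\rho_i. \tag{3.7}$$
Since $|\log\rho_i|\le\operatorname{osc}_{[x_{i-1},x_i]}v$, the bounds (a) and (b) follow.

For (c), let $h_i=x_i-x_{i-1}$. Bisect both $[x_{i-1},\xi_i]$ and $[\xi_i,x_i]$, and let $v_{i1},\dots,v_{i4}$ be the means of $v$ on the four parts, from left to right. On any interval, the logarithm of the mean of $e^v$ differs from the mean of $v$ by $O((\operatorname{osc}v)^2)$. Hence
$$\log\rho_i=\tfrac12(v_{i3}+v_{i4}-v_{i1}-v_{i2})+O(\omega(h_i)^2).$$
Regroup each sum in (3.7) into differences $v_{i3}-v_{i2}$ and $v_{i4}-v_{i+1,1}$. One difference, of size at most $\omega(1)$, is left over in each sum.

Each regrouped difference compares two adjacent intervals $[z-\ell,z]$ and $[z,z+\ell']$. Its absolute value is
$$\Big|\int_0^1\big(v(z+s\ell')-v(z-s\ell)\big)ds\Big|\le\bar\omega(\ell+\ell').$$
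There are at most $2n$ such pairs, and they do not overlap. By concavity, their total is at most $2n\bar\omega(1/(2n))=4\Gamma_n$. Therefore
$$D(x)\le\Gamma_n+C+C\sum_i\omega(h_i)^2.$$
At most $\log n$ segments are longer than $1/\log n$, and these contribute $O(\log n)$ to the last sum. By concavity again, the others contribute at most $\omega(1/\log n)\,n\omega(1/n)=o(\Gamma_n)$. □

***Proof of Theorem 1.*** We join $x^*$ to $x$ by partitions $y(s)$, $0\le s\le1$, with
$$r_i(y(s))=s\,r_i(x)+\lambda(s).$$
To construct them, start at $0$ and lay down $n$ segments with the values $sr_i(x)+\lambda$. For $s<1$, the last endpoint is less than $1$ when $\lambda=0$, and it increases continuously to infinity with $\lambda$. This determines $\lambda(s)>0$, and $\lambda(1)=0$. By Lemma 1, the last endpoint has positive derivative in $\lambda$. The implicit function theorem shows that $y$ is $C^1$. Its endpoints are $y(0)=x^*$ and $y(1)=x$.

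Evaluate $\alpha_i,\beta_i,U_i$ at $y(s)$, and set $w_i=e^{U_i}/\beta_i=e^{U_{i-1}}/\alpha_i$. Differentiating in $s$ and multiplying by $w_i$ gives
$$e^{U_i}\dot y_i-e^{U_{i-1}}\dot y_{i-1}=w_i\big(r_i(x)+\dot\lambda\big).$$
Fix $0<j<n$. Let $P=\sum_{i\le j}w_i$ and $Q=\sum_{i>j}w_i$, and let $r_-$ and $r_+$ be the corresponding weighted means of the $r_i(x)$. Since $\dot y_0=\dot y_n=0$, summation yields
$$e^{U_j}\dot y_j=P(r_-+\dot\lambda)=-Q(r_++\dot\lambda).$$
Eliminating $\dot\lambda$, we get
$$|\dot y_j|=e^{-U_j}\frac{PQ}{P+Q}\,|r_--r_+|\le e^{-U_j}\min(P,Q)\,g(x)\le Cn\,e^{D(y(s))}g(x).$$
Apply Lemma 2 and integrate over $s$. □

The proof of case (a) works on any interval, with the same constant.

### 3.2 Matching lower bounds

**Theorem 2.** *Consider one of the following classes:*

*(a) $\mathcal F(\kappa)$ with $\kappa>1$, and $\Lambda=\kappa^{n/2-1}$;*

*(b) $\mathcal H(\omega)$ with $\omega(t)/t\to\infty$ as $t\to0$, and a suitable $\Lambda=\exp((1-o(1))\Gamma_n)$.*

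*There is $\theta>0$ such that, for all large $n$, the class contains a function $f$ with*
$$g(u)\le\frac{C}{n\Lambda},\qquad u_k-x_k^*\ge\frac{2\theta}{n}. \tag{3.8}$$
*It also contains a function $f_0$ whose optimal partition is $u$ and which satisfies $\|f-f_0\|_{C^1}\le C/(n\Lambda)$.*

*In case (a), both functions are $C^\infty$ and it suffices that $\Lambda\ge4$. The same $\theta$ and $C$ then serve for every $\kappa'\in(1,\kappa]$ in place of $\kappa$.*

We will make displacements shrink as they travel from the middle knot toward either end. The next lemma shows that this effect persists for displacements comparable to a whole segment. Put $\sigma_i=-1$ for $i\le k$ and $\sigma_i=1$ for $i>k$.

**Lemma 3.** *Let $z_0<\dots<z_n$ satisfy $r(z_{i-1},z_i)=\mu$ and $\sigma_i\log\rho(z_{i-1},z_i)\ge\gamma>0$ for all $i$. Suppose that $\operatorname{osc}v\le K\gamma$ on the concentric threefold enlargement of each segment. For $\vartheta>0$, define $y_0<\dots<y_n$ by*
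$$y_k=z_k-\vartheta\mu,\qquad r(y_{i-1},y_i)=\mu\quad(1\le i\le n).$$
*If $\vartheta$ is sufficiently small in terms of $\kappa$ and $K$, then*
$$0<z_i-y_i\le2\vartheta\mu\,e^{-\gamma|i-k|}\qquad(0\le i\le n). \tag{3.9}$$

*Proof.* Let $d_i=z_i-y_i$. By (3.4), $\bar\beta_id_i=\bar\alpha_id_{i-1}$. Thus all $d_i$ are positive and $d_i\asymp d_{i-1}$.

Let $i>k$, and assume (3.9) for the indices $k,\dots,i-1$. For small $\vartheta$, both $d_{i-1}$ and $d_i$ are less than a quarter of $z_i-z_{i-1}$. Then (3.3) gives
$$\log\frac{d_i}{d_{i-1}}\le-\gamma+CK\gamma\,\frac{d_{i-1}}\mu .$$
Summing these inequalities from $k+1$ to $i$,
$$\log\frac{d_i}{d_k}\le-\gamma(i-k)+2CK\vartheta\,\frac{\gamma}{1-e^{-\gamma}}.$$
The last fraction is at most $1+\gamma\le1+\log\kappa$. So the last term is at most $\log2$ for small $\vartheta$, which completes the induction. For $i\le k$, argue in the same way with $d_{i-1}/d_i=\bar\beta_i/\bar\alpha_i$. □

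***Proof of Theorem 2.*** Let $h=1/(n+1)$. We first choose $v$ on $[0,h]$, vanishing at both ends, with $\log\rho(0,h)\ge\gamma$. We then place a translate of this profile on $[(i-1)h,ih]$ for every integer $i>k$, and its mirror image for every integer $i\le k$. Let $F''=e^v$ and $F(0)=F'(0)=0$. The points $z_i=ih$ give segments with a common value $\mu\asymp h$. Reflection inverts $\rho$, so $\sigma_i\log\rho_i\ge\gamma$.

***The profile in case (a).*** Begin with a second derivative equal to $1$ on $[0,\xi]$ and to $\kappa$ on $[\xi,h]$, where $\xi=\sqrt\kappa\,(h-\xi)$. The Taylor remainders at the two ends are $\xi^2/2$ and $\kappa(h-\xi)^2/2$, which are equal. Thus $\xi$ is the tangency point, and $\rho=\kappa$.

Approximate this step function in $L^1$ by smooth functions with values in $[1,\kappa]$ that equal $1$ near both ends. The first derivatives converge uniformly, so the tangency point and $\rho$ converge too. We may therefore take $\gamma=(1-1/n)\log\kappa$ and $K=2$. Then $e^{\gamma k}\ge\Lambda$.

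***The profile in case (b).*** Take
$$v(x)=\mp\tfrac12\,\omega\big(2\operatorname{dist}(x,\tfrac h2\mathbb Z)\big),$$
with the minus sign on $[0,h/2]$ and the plus sign on $[h/2,h]$. We check that the assembled function has modulus at most $\omega$. Within one half-segment this follows from the subadditivity of $\omega$. If $x,y$ lie in different half-segments, their distances $s,t$ from $\frac h2\mathbb Z$ satisfy $s+t\le|x-y|$. Concavity then gives
$$|v(x)-v(y)|\le\tfrac12\omega(2s)+\tfrac12\omega(2t)\le\omega(|x-y|).$$

The means of $v$ on the two halves are $\mp\frac12\bar\omega(h/2)$. Equality of the two Taylor remainders gives $\xi=h/2+O(h\omega(h))$. Hence
$$\gamma:=\log\rho(0,h)=\bar\omega(h/2)+O(\omega(h)^2).$$
So $\gamma k=(1-o(1))\Gamma_n\to\infty$, and we set $\Lambda=e^{\gamma k}$. Since $\operatorname{osc}v=\omega(h/2)$, we may take $K=3$ for large $n$.

***The two functions.*** Apply Lemma 3 to $F$, with a constant $\vartheta$ so small that $2\vartheta\mu\le h/4$. Then $y$ is the optimal partition of $[y_0,y_n]$. The endpoints of this interval are within $2\vartheta\mu/\Lambda$ of $z_0$ and $z_n$. Its uniform partition $u'$ is therefore within $2\vartheta\mu/\Lambda$ of $z$. For $\Lambda\ge4$, this gives
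$$g(u')\le C\mu/\Lambda,\qquad u_k'-y_k\ge\vartheta\mu/2.$$
The length $\ell=y_n-y_0$ lies in $[1/2,1]$. Thus $f(x)=\ell^{-2}F(y_0+\ell x)$ belongs to the class and satisfies (3.8).

Finally, take $f_0(x)=(nh)^{-2}F(nhx)$. Its optimal partition is $u$, and
$$\|f-f_0\|_{C^1}\le C(|y_0|+|\ell-nh|)\le C/(n\Lambda).$$
All constants in case (a) use only an upper bound on $\kappa$. □

### 3.3 The precision needed to determine the knots

**Corollary 1.** *For functions in $\mathcal F(\kappa)$, $\kappa>1$, values accurate to $\frac n2\log_2\kappa+O(\log n)$ bits are necessary and sufficient to determine the optimal knots with error less than $\theta/n$. Necessity holds for every algorithm, even one that also receives $f'$ to this accuracy.*

*Proof.* At accuracy $C/(n\Lambda)$, the functions $f$ and $f_0$ of Theorem 2 cannot be distinguished, while their middle knots are at least $2\theta/n$ apart.

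Conversely, suppose that $f,\tilde f\in\mathcal F(\kappa)$ differ by at most $\delta$. Their errors on each interval then differ by at most $\delta$. So the optimal partition of $\tilde f$ has $g\le Cn\delta$ with respect to $f$. By Theorem 1, the two optimal partitions differ by at most $Cn^2\kappa^{n/2}\delta$. □

## 4 The Convergence Rate of the Balancing Algorithm

### 4.1 Finding the optimal knots

A *move* replaces $x_i$ by the unique point at which $r_i=r_{i+1}$. A *round* performs the moves $i=1,\dots,n-1$ in order, and $x(t)$ denotes the partition after $t$ rounds. This is Algorithm 1 of [1] with exact balancing, the version analyzed there. We treat finite step sizes in a remark below.

Monotonicity of $r$ and Lemma 1 give three properties of a move.

- The new common value lies between the two old values. Thus $g$ and $\Delta(x)$ never increase.
- The knot travels a distance at most $C|r_i-r_{i+1}|$.
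- The new knot is nondecreasing in both neighbors. Thus a round preserves the coordinatewise order of partitions.

**Theorem 3.** *(a) Let $D$ be as in Theorem 1 and $0<\eta\le1$. From any initial partition,*
$$\|x(t)-x^*\|\le\eta/n\quad\text{for all } t\ge Cn^2e^D\log(n/\eta).$$

*(b) For the function $f$ of Theorem 2 and $x(0)=u$,*
$$x_k(t)-x^*_k>\theta/n\quad\text{for all } t\le c\Lambda.$$

*Proof.* (a) Allow coinciding knots, with $r(a,a)=0$. Inequality (3.1) extends to them by continuity. If a round takes $x$ to $x'$, then $r(x'_{i-1},x'_i)=r(x'_i,x_{i+1})$. Since $r$ is Lipschitz,
$$g(x)\le\sum_i|r_{i+1}(x)-r_i(x)|\le C\sum_i|x'_i-x_i|. \tag{4.1}$$

Let $x^-(t)$ start from the least partition $(0,\dots,0,1)$. By order preservation, $x^-(t)\le x^-(t+1)\le x^*$. Put $S(t)=\sum_i(x_i^*-x_i^-(t))$. Then (4.1) and (3.1) give
$$S(t)-S(t+1)\ge c\,g(x^-(t))\ge c\,n^{-2}e^{-D}S(t).$$
Thus $S(t)\le n\exp(-ct\,n^{-2}e^{-D})$. The same argument applies to the decreasing trajectory that starts from $(0,1,\dots,1)$. Every other trajectory lies between these two.

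(b) Each round moves knot $k$ by at most $Cg(u)\le C/(n\Lambda)$. Now use (3.8). □

Since $\Gamma_n\asymp n\omega(1/n)$, the worst-case number of rounds over $\mathcal H(\omega)$ is polynomial if and only if $\omega(t)=O(t\log(1/t))$ as $t\to0$.

**Remark** (smooth functions). For $f=x^2$, a move takes the midpoint of the two neighbors. Let $q=\cos(\pi/n)$ and start from
$$x_i=\frac in+\frac1{10}\,q^i\sin\frac{\pi i}n.$$
Direct substitution shows that each round multiplies $x-u$ by $q^2$. So $cn^2\log(n/\eta)$ rounds are needed for large $n$, and the first row of Table 1 is sharp.

**Remark** (larger moves). Suppose that a move may replace any $b$ consecutive segments by the optimal partition of their union. By (2.2) applied to this block, $g$ still cannot increase. By Theorem 1(a) applied to the block, each knot travels at most $Cb\kappa^{b/2}g(u)$. The function of Theorem 2(a) therefore requires at least $c\kappa^{(n-b)/2}/b$ moves, in whatever order they are made.

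**Remark** (finite steps). The implementation in [1] moves a knot in steps of size $\tau$ until the two errors cross. It stops when a round fails to reduce the spread of the errors; we compare the first round with the initial partition. For $\tau\le c/n^2$ and large $n$, on the function of Theorem 2 it either runs for at least $c\Lambda/n$ rounds or returns a partition with $x_k-x_k^*>\theta/n$.

To see this, note that each move lands within $\tau$ of the exact move. It increases $g$ by at most $C\tau$, so a round starting at $x$ moves each knot by at most $C(g(x)+n\tau)$. This settles the case of a single round. Otherwise, the stopping rule and (2.2) imply that every round starts with $g\le Cg(u)$. The first knot moved in the first round changes the value $r_i$ on its left by at least $c\tau$. Both the old and the new value are within $Cg(u)$ of $r^*$, so $\tau\le Cg(u)$. Every round then moves each knot by at most $Cng(u)\le C/\Lambda$.

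### 4.2 A single function with slow convergence

The functions in Theorem 2 depend on $n$. To remove this dependence, identify $\mathcal H(\omega)$, up to scaling and affine terms, with
$$X=\{v:\ v(0)=0,\ |v(x)-v(y)|\le\omega(|x-y|)\}.$$
This is a compact metric space in the uniform norm. A property is *typical* if it holds on a dense $G_\delta$ set.

**Theorem 4.** *Suppose that $\omega(t)/t\to\infty$ as $t\to0$. There are $c,\theta'>0$ such that a typical $v\in X$ has the following property. For infinitely many $n$, some initial partition satisfies*
$$\|x(t)-x^*\|>\theta'/n\quad\text{for all } t\le e^{c\Gamma_n}. \tag{4.2}$$
*There is an open set $\mathcal O\subset X$, containing $v(x)=\lambda x$ for $0<\lambda\le\omega(1)$, in which this typically holds with the uniform initial partition.*

For example, take $\omega(t)=2/\log(e^2/t)$ on $(0,1]$. We obtain functions arbitrarily $C^2$-close to $e^x$, a test function of [1], that need $e^{cn/\log n}$ rounds for infinitely many $n$.

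*Proof.* Both $x(t)$ and $x^*$ depend continuously on $v$. Hence the set of $v$ satisfying (4.2) for some $n\ge N$ is open, for either kind of initialization. By Baire's theorem, it suffices to prove that it is dense.

By mollification and scaling, the Lipschitz functions $v_0$ with modulus at most $(1-\delta)\omega$ for some $\delta>0$ are dense in $X$. Fix one, and let $f_0''=e^{v_0}$. Take $n$ large, and let $z$ be the optimal partition of $f_0$.

***The perturbation.*** Every knot is at distance at least $c_0/n$ from every tangency point, where $c_0=c_0(\kappa)$. Fix a smooth $\chi$ supported in $(-c_0,c_0)$ with $\chi(0)=0$ and $\chi'(0)=1$. Let $a=c_1\omega(1/n)$ and
$$f(x)=f_0(x)+\frac a{n^2}\sum_{i=1}^{n-1}\operatorname{sgn}(i-k)\,\chi\big(n(x-z_i)\big).$$
For large $n$ we have $f''>0$. The function $v-v_0$ is bounded by $Ca$ and has Lipschitz constant at most $Can$. For small $c_1=c_1(\kappa)$, its modulus is therefore at most $\frac12\min(\omega(t),\omega(1/n))$.

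There is $t_0>0$ such that the modulus of $v_0$ is at most $\omega(t)/2$ for $t\le t_0$. For $t>t_0$ and large $n$, we have $\omega(1/n)\le\delta\omega(t)$. Thus $v\in X$, and $v\to v_0$ as $n\to\infty$.

The perturbation vanishes at the knots and near the tangency points. It changes no chord, tangency point or segment error, so $z$ remains optimal. It does change $f'(z_i)$ by $\operatorname{sgn}(i-k)\,a/n$ for $0<i<n$. Before the perturbation, $\log\rho_i=O(1/n)=o(a)$. Since $A(p,q)=(f'(q)-f'(p))/(q-p)$, we now have
$$\sigma_i\log\rho_i\ge\gamma:=ca\qquad(1\le i\le n).$$
The oscillation hypothesis of Lemma 3 holds with $K=K(\kappa)$.

***A slow initial partition.*** Take $y$ from Lemma 3 and reset its endpoints to $0$ and $1$. Then $g(y)\le Ce^{-\gamma k}/n$ and $z_k-y_k\ge c/n$. Starting from $y$, knot $k$ needs at least $ce^{\gamma k}$ rounds to cover half this distance. Since $\gamma k\ge c\Gamma_n\to\infty$, this proves (4.2). By order preservation, (4.2) also holds for every initial partition $x\le y$.

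***The uniform initial partition.*** Put $G(x)=\int_0^xe^{v/2}\big/\int_0^1e^{v/2}$, and define $\mathcal O$ by
$$\inf_{0<x<1}\frac{x-G(x)}{x(1-x)}>0.$$
This set is open, because $G$ depends continuously on $v$ in the $C^1$ norm. It contains $v=\lambda x$, for which $G''>0$.

Suppose that $v_0\in\mathcal O$, and use its function $G$. By (2.1), $G(z_i)-G(z_{i-1})=1/n+O(n^{-2})$. With $m_i=\min(i,n-i)$, summation from the nearer end gives $G(z_i)=i/n+O(m_i/n^2)$. Since $z_i(1-z_i)\asymp m_i/n$, it follows that
$$z_i-i/n\ge c(v_0)\,m_i/n.$$
On the other hand, (3.9) and $\gamma n\to\infty$ give $z_i-y_i=o(m_i/n)$, uniformly for $0<i<n$. Thus $u\le y$ for large $n$. □

### 4.3 Convergence of the approximation error

The slowly moving partitions in Theorem 3(b) have the wrong knots but nearly optimal error. The error itself obeys a different law.

**Theorem 5.** *(a) Let $f\in\mathcal F(\kappa)$ and $0<\eta\le1$. From any initial partition, $\Delta(x(t))\le(1+\eta)\Delta^*$ for all $t\ge Cn^3/\eta$.*

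*(b) Let $\kappa>1$ and $\kappa^{-n/2}\le\eta\le c/n$. There is a smooth $f\in\mathcal F(\kappa)$ for which, from the uniform partition, $\Delta(x(t))>(1+\eta)\Delta^*$ for all $t\le c/(n\eta)$.*

*Proof.* ***Upper bound.*** Let $\delta=\eta r^*/3$ and $J=[r^*,r^*+\delta]$. It suffices to bound the number of rounds that start with $\max_i r_i>r^*+\delta$.

For $\mu\in J$, define an increasing homeomorphism $\Phi$ of $\mathbb R$ by $r(a,\Phi(a))=\mu$. It satisfies $\Phi(a)\ge a+c/n$. Let $\Pi$ be the nearest-point projection onto $[0,1]$, and put
$$a_i=\Phi^{-i}(x_i),\qquad \psi(a)=\sum_{j=1}^n\Pi(\Phi^j(a)),\qquad V_\mu=\sum_{i=1}^n|\psi(a_i)-\psi(a_{i-1})|.$$
The function $\psi$ is nondecreasing, and telescoping gives $\psi(\Phi(a))-\psi(a)\le1$. Also $\Phi^{-1}(a_{i-1})\le a_i\le\Phi^m(a_{i-1})$ for some integer $0\le m\le Cn(x_i-x_{i-1})$. Hence $V_\mu\le Cn$, and
$$V:=\int_JV_\mu\,d\mu\le Cn\delta.$$

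The difference $a_i-a_{i-1}$ has the sign of $r_i-\mu$. After a move at $i$, the point $a_i$ therefore lies between its neighbors, so $V_\mu$ does not increase. If $\mu$ was strictly between $r_i$ and $r_{i+1}$, both neighbors were on the same side of $a_i$. In that case $V_\mu$ decreases by
$$2\min_\pm|\psi(a_i)-\psi(a_{i\pm1})|\ \ge\ 2\min\big(|x_i-\Phi(x_{i-1})|,\ |x_i-\Phi^{-1}(x_{i+1})|\big).$$
Here we kept only the term $j=i$ of $\psi$. The projection can be omitted because the nearer of the two points lies in $[x_{i-1},x_{i+1}]$. By Lemma 1, the right side is at least $c\min(|r_i-\mu|,|r_{i+1}-\mu|)$. Let a hat denote projection onto $J$. Integrating over $\mu$, we find that the move decreases $V$ by at least $c(\hat r_i-\hat r_{i+1})^2$.

Consider a round with initial values $r_1,\dots,r_n$. Let $p_i$ be the value of segment $i$ just before move $i$, and put $q_i=|\hat p_i-\hat r_{i+1}|$ and $q_0=0$. We have $p_1=r_1$, and $p_{i+1}$ lies between $p_i$ and $r_{i+1}$. Therefore
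$$|\hat r_{i+1}-\hat r_i|\le q_i+q_{i-1}.$$
If $\max_i r_i>r^*+\delta$, then by (2.2) the $\hat r_i$ include both endpoints of $J$. Thus $\sum q_i\ge\delta/2$, and by Cauchy–Schwarz the round decreases $V$ by at least $c\delta^2/n$. There are at most $Cn^2/\delta\le Cn^3/\eta$ such rounds.

***Lower bound.*** Choose $\kappa'$ with $(\kappa')^{n/2}=c_2/(n\eta)$, where $c_2\le1$ is a small constant. In the stated range of $\eta$, we have $1<\kappa'\le\kappa$ and $(\kappa')^{n/2-1}\ge4$. Take the function of Theorem 2(a) for $\kappa'$. For $t\le c/(n\eta)$, the displacement $d=x(t)-x^*$ satisfies $d_k>\theta/n$.

Let $\delta=\max_ir_i(x(t))-r^*$. By (3.4),
$$d_i\le C\delta+\kappa'\max(d_{i-1},0).$$
Since $d_0=0$, we get $\theta/n<C\delta\,n(\kappa')^{n/2}$. Thus $\delta/r^*\ge c\eta/c_2$, where this last $c$ does not depend on $c_2$. For small $c_2$, the right side exceeds $\eta$. □

## 5 Conclusion

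Equal errors determine the optimal approximation of every function with $f''>0$, but the stability of this characterization depends sharply on the regularity of $f''$. Each segment transmits a displacement with a factor equal to a ratio of two means of $f''$. In the worst case these factors accumulate over half of the segments. The resulting product governs the sensitivity of the knots, the precision required by any algorithm, and the number of balancing rounds.

Two questions remain. Theorem 5 identifies the dependence on $\eta$, but its powers of $n$ do not match. Theorem 4 gives slow convergence for infinitely many $n$, and we do not know how slow a single function can be for all large $n$.
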